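# CONDITIONS FOR HORIZON-UNIFORM STABILITY OF EXPECTED VALUE RECEDING HORIZON CONTROL WITH AN ARBITRARY TERMINAL WEIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies receding horizon control of linear systems with bounded disturbances and compact convex constraints, where an expected quadratic cost is minimized over affine feedback policies. Existing proofs of input-to-state stability (ISS) take the terminal weight and gain from the linear quadratic regulator (LQR). We assume instead that the terminal set is invariant, with a margin, under some linear gain, and that the disturbances span the input directions. We also assume that the LQR, started at the origin, satisfies the constraints strictly for a fixed number of steps and later violates them at most slightly. Then, for every positive semidefinite terminal weight and all sufficiently long horizons, the closed loop is exponentially ISS on its entire feasible set about an equilibrium near the origin, with constants independent of the horizon. Under the LQR terminal conditions and the same spanning condition, such a bound holds about the origin for all horizons.

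**Keywords:** Predictive Control, Robust Control, Stochastic Control, Input-to-State Stability

## 1. INTRODUCTION

This paper examines the robust receding horizon control (RHC) law of Goulart and Kerrigan (2006; 2008), which minimizes an expected quadratic cost over affine feedback policies. Their main result (2006, Thm. 13) is that the origin is input-to-state stable (ISS) if the terminal weight solves the Riccati equation and the terminal set is admissible and robustly invariant under the LQR gain.

Later refinements keep these terminal conditions. Almost sure convergence to the minimal invariant set was proved for a modified controller in (Wang *et al.*, 2009), and for the original one, when arbitrarily small disturbances have positive probability, in (Muñoz-Carpintero and Cannon, 2019). The closest result is (McAllister and Mohajerin Esfahani, 2024, Thm. 3.4), which also covers distributionally robust costs. For a fixed horizon it gives ISS with an exponential transient and an unspecified $\mathcal K$-function gain. When the terminal weight satisfies only a Lyapunov inequality, those authors obtain a mean-square bound and show that ISS of the origin can fail.

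In deterministic regulation, a long horizon can replace a stabilizing terminal cost (Grimm *et al.*, 2005; Jadbabaie and Hauser, 2005). The analogous results for economic and stochastic costs give *practical* stability (Grüne and Stieler, 2014; Schießl *et al.*, 2025). These do not imply ISS, which requires exact convergence once the disturbances cease.

We strengthen the theorem of Goulart and Kerrigan in two ways, without changing the form of the controller. Below, $B$ is the input matrix and $W$ the disturbance set.

Under their assumptions, Theorem 8 gives exponential ISS with a *linear* gain. If $\operatorname{im}B\subseteq\operatorname{lin}W$, for instance if $W$ has an interior, the same constants serve *every horizon*, although the feasible set grows with the horizon.

Our main result, Theorem 9, removes the Riccati terminal conditions for long horizons. The terminal weight is *any* positive semidefinite matrix, and the terminal set may be invariant, with a margin, under *any* linear gain. We require $\operatorname{im}B\subseteq\operatorname{lin}W$, and that the LQR response from the origin be strictly admissible at first and nearly admissible later. This covers problems in which no terminal set satisfies the original assumption. Stability holds about an equilibrium near the origin, which is the origin itself if all the sets are symmetric. The gain is linear for controllable systems and of square-root type for stabilizable ones.

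Examples show that the equilibrium can be displaced, that uniformity can fail without the condition on $W$, and that the condition on the LQR cannot simply be omitted.

*Notation:* $|\cdot|$ is the Euclidean or induced norm, $|x|_Q^2:=x'Qx$, and $\mathcal B_r$ is the closed ball of radius $r$ about the origin. The linear hull of $X$ is $\operatorname{lin}X$, and its gauge is $\gamma_X(x):=\inf\{t>0\mid x\in tX\}$. Predicted states are written $x_i$ and closed-loop states $x(k)$.

## 2. SYSTEM AND STANDING ASSUMPTIONS

We consider
$$x^+=Ax+Bu+w, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $(A,B)$ stabilizable. The disturbance lies in a compact convex set $W$ with the origin in its relative interior. For the purpose of defining the cost, disturbances are independent and identically distributed in $W$, with zero mean and a covariance $C_w$ whose range is $\operatorname{lin}W$. The stability bounds will hold for *every* disturbance sequence in $W$.

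The constraint set $Z\subset\mathbb R^{n+m}$ and the terminal set $X_f\subset\mathbb R^n$ are compact convex neighbourhoods of the origin. For some matrix $K_f$,
$$(x,K_fx)\in Z,\qquad (A+BK_f)x+W\subseteq X_f\qquad\forall x\in X_f. \tag{2}$$

The weights are $Q\succ0$, $R\succ0$ and $P\succeq0$. Let $P_\infty$ be the stabilizing Riccati solution for $(A,B,Q,R)$, let $K$ be the LQR gain, and put $\Phi:=A+BK$. We choose state and input coordinates in which $P_\infty=I$ and $R+B'P_\infty B=I$. Then
$$|x|_Q^2+|u|_R^2+|Ax+Bu|^2=|x|^2+|u-Kx|^2, \tag{3}$$
so that $a:=|\Phi|<1$ and $|B|\le1$.

Fix $0<r_0\le b$ such that $\mathcal B_{r_0}\subseteq X_f$, $W\subseteq\mathcal B_{(1-a)b}$ and
$$\{(x,Kx+c)\mid |x|,|c|\le r_0\}\subseteq Z\subseteq\{(x,Kx+c)\mid |x|,|c|\le b\}.$$
Finally, let $\mathcal C$ be the controllable subspace of $(A,B)$, and let $x^\perp$ be the component of $x$ orthogonal to $\mathcal C$.

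## 3. AFFINE POLICIES AND THEIR COMBINATIONS

As in (Chisci *et al.*, 2001; Wang *et al.*, 2009), we write inputs as perturbations of a linear law. A policy $\mathbf c=(c_0,\dots,c_{N-1})$ is given by
$$u_i=Kx_i+c_i,\qquad c_i=d_i+\sum_{j<i}M_{i,j}w_j .$$
For each initial state, this is exactly the class of affine disturbance feedback policies of (Goulart *et al.*, 2006). We identify policies that agree on $W^N$. Then
$$\|c_i\|^2:=\mathbb E|c_i|^2=|d_i|^2+\sum_{j<i}\operatorname{tr}(M_{i,j}C_wM_{i,j}')$$
and $\|\mathbf c\|^2:=\sum_i\|c_i\|^2$ define norms, with inner products $\langle\cdot,\cdot\rangle$.

The *loads* of a policy $\mathbf c$ from $x_0=x$ are
$$\sigma_i:=\max_{W^N}\gamma_Z(x_i,u_i)\quad(i<N),\qquad \sigma_N:=\max_{W^N}\gamma_{X_f}(x_N).$$
They are jointly convex in $(x,\mathbf c)$. If $x$ changes by $y$ and each of $c_0,\dots,c_i$ changes by at most $t$ on $W^N$, then $\sigma_i$ changes by at most
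$$\big(|y|+(i+1)t\big)/r_0. \tag{4}$$

A policy is *admissible* if all its loads are at most one. The set $\Pi_N(x)$ of admissible policies and the feasible set $X_N:=\{x\mid\Pi_N(x)\ne\emptyset\}$ are compact and convex. Admissible policies satisfy $|x_i|,|c_i|\le b$. The policy generated from $x$ by $u=K_fx$ is denoted $\mathbf c^f(x)$. By (2), it is admissible for $x\in X_f$, so $X_f\subseteq X_N$.

**Lemma 1.** (Shift). If $\mathbf c\in\Pi_N(x)$, then $x\in X_{N+1}$ and $\Phi x+Bc_0+W\subseteq X_N$. There is a policy $\mathbf c^+\in\Pi_N(\Phi x+Bc_0)$ with $\|c^+_i\|\le\|c_{i+1}\|$ for $i<N-1$, and with $c^+_{N-1}=0$ if $K_f=K$.

**PROOF.** This is the usual argument (Goulart *et al.*, 2006). By (2), appending $c_N:=(K_f-K)x_N$ gives an element of $\Pi_{N+1}(x)$. Fixing $w_0=w$ and deleting the first stage gives an element of $\Pi_N(\Phi x+Bc_0+w)$. The choice $w=0$ increases none of the norms. □

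The next lemma shows that two policies can be combined with *time-varying* weights. The extra load is proportional to the current weight, so it can be absorbed by the margin of one policy however small that weight becomes. Put
$$\Gamma:=\frac{8b}{(1-a)r_0}.$$

**Lemma 2.** (Blending). Let $\mathbf c^1,\mathbf c^2$ be policies from $x_0^1,x_0^2$, with loads $\sigma_i^1,\sigma_i^2$ and with all predicted states $x_i^1,x_i^2$ in $\mathcal B_b$. Let $\theta_0,\dots,\theta_N\in(0,1]$ satisfy $|\log(\theta_{i+1}/\theta_i)|\le h\le1/\Gamma$. Then the policy $c_i:=\theta_ic_i^1+(1-\theta_i)c_i^2$, from $x_0:=\theta_0x_0^1+(1-\theta_0)x_0^2$, has loads
$$\sigma_i\le\theta_i(\sigma_i^1+\Gamma h)+(1-\theta_i)\sigma_i^2 .$$
Moreover, $z_i:=x_i-\theta_ix_i^1-(1-\theta_i)x_i^2$ satisfies $|z_i|\le\Gamma hr_0\theta_i$.

**PROOF.** For every disturbance sequence, $z_0=0$ and
$$z_{i+1}=\Phi z_i+(\theta_i-\theta_{i+1})(x_{i+1}^1-x_{i+1}^2).$$
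Since $h\le(1-a)/8$, we have $e^h-1\le2h$ and $ae^h\le(1+a)/2$. Hence
$$\frac{|z_{i+1}|}{\theta_{i+1}}\le\frac{1+a}{2}\,\frac{|z_i|}{\theta_i}+4bh,$$
which gives $|z_i|/\theta_i\le8bh/(1-a)=\Gamma hr_0$. The pair $(x_i,u_i)$ differs from the convex combination of the two given pairs by $(z_i,Kz_i)$. The load bound follows because gauges are sublinear. □

## 4. PROPERTIES OF THE EXPECTED VALUE COST

The cost is
$$V_N(x,\mathbf c):=\mathbb E\Big[|x_N|_P^2+\sum_{i<N}\big(|x_i|_Q^2+|u_i|_R^2\big)\Big].$$
With $S:=P-I$, identity (3) gives
$$V_N(x,\mathbf c)=|x|^2+N\operatorname{tr}C_w+\|\mathbf c\|^2+\mathbb E[x_N'Sx_N]. \tag{5}$$

Let $\mathbf p$ be a policy increment, with response $y_0=0$, $y_{i+1}=\Phi y_i+Bp_i$. Again by (3),
$$\|\mathbf p\|^2+\mathbb E[y_N'Sy_N]=\mathbb E\Big[|y_N|_P^2+\sum_{i<N}\big(|y_i|_Q^2+|Ky_i+p_i|_R^2\big)\Big]\ge\alpha\|\mathbf p\|^2, \tag{6}$$
where $\alpha:=\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\}/(1+|K|^2)$.

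Thus $V_N(x,\cdot)$ has a unique minimizer $\mathbf c^*(x)$ on $\Pi_N(x)$. The value function $V_N^*$ is convex, since the problem is jointly convex in $(x,\mathbf c)$. Every $\mathbf c\in\Pi_N(x)$ satisfies the optimality condition
$$\langle\mathbf c^*,\mathbf c-\mathbf c^*\rangle+\mathbb E\big[(x_N^*)'S(x_N-x_N^*)\big]\ge0. \tag{7}$$

The RHC law is $\mu_N(x):=Kx+c_0^*(x)$, and the closed loop is
$$x(k+1)=g(x(k))+w(k),\qquad g(x):=\Phi x+Bc_0^*(x). \tag{8}$$
By Lemma 1, solutions starting in $X_N$ remain there and satisfy the constraints for all time.

We first show that the optimal policy also performs well for the *discounted* cost
$$D_h(\mathbf c):=\sum_{i<N}e^{-hi}\|c_i\|^2,$$
in which $P$ does not appear. Exponential weights are a known tool in turnpike analysis (Grüne *et al.*, 2020). Lemma 2 makes them compatible with robust constraints.

**Proposition 3.** (Discounted Comparison). Let $0<h\le1/\Gamma$, and let $\mathbf c$ be a policy from $x$ with all loads at most $1-\Gamma h$. Then
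$$D_h(\mathbf c^*(x))\le D_h(\mathbf c)+6|S|b^2e^{-hN}.$$

**PROOF.** Blend $\mathbf c$, with weights $\theta_i=e^{-hi}$, and $\mathbf c^*(x)$. By Lemma 2 the result is admissible, and its terminal state differs from $x_N^*$ by at most $3b\theta_N$. Inserting it in (7) gives
$$\sum_{i<N}\theta_i\langle c_i^*,c_i-c_i^*\rangle\ge-3|S|b^2\theta_N .$$
Now use $2\langle c_i^*,c_i-c_i^*\rangle\le\|c_i\|^2-\|c_i^*\|^2$. □

Constraints that become active only late in the horizon have little effect on the slope of the control law.

**Proposition 4.** (Local Contraction). There is an integer $L\ge n$, depending only on $(A,B,Q,R)$, with the following property. Let $N\ge L$ and $x,\tilde x\in X_N$, with $x-\tilde x\in\mathcal C$. If both optimal policies have loads below one at all stages $i<L$, then
$$|g(x)-g(\tilde x)|\le\tfrac{1+a}{2}|x-\tilde x|.$$

**PROOF.** Since $\Phi^L(x-\tilde x)\in\mathcal C$, there is a deterministic sequence $\mathbf q$, supported on $L-n\le i<L$, such that
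$$\Phi^L(x-\tilde x)+\sum_{i<L}\Phi^{L-1-i}Bq_i=0,\qquad\|\mathbf q\|\le C_0a^L|x-\tilde x|.$$
Here $C_0$ depends only on $(\Phi,B)$.

Write $\mathbf c$ and $\tilde{\mathbf c}$ for the optimal policies at $x$ and $\tilde x$. From stage $L$ onwards, $\tilde{\mathbf c}+\mathbf q$ from $x$ produces the same states and inputs as $\tilde{\mathbf c}$ from $\tilde x$. The earlier constraints are inactive at $\mathbf c$, so $\mathbf p:=\tilde{\mathbf c}+\mathbf q-\mathbf c$ is a feasible direction at $\mathbf c$. Likewise, $-\mathbf p$ is a feasible direction at $\tilde{\mathbf c}$.

The terminal response to $\mathbf p$ is $y_N=\tilde x_N-x_N$. Adding the two instances of (7) gives
$$\langle\mathbf q-\mathbf p,\mathbf p\rangle-\mathbb E[y_N'Sy_N]\ge0.$$
By (6), $\|\mathbf p\|\le\|\mathbf q\|/\alpha$. Therefore
$$|c_0-\tilde c_0|\le\|\mathbf q-\mathbf p\|\le(1+1/\alpha)C_0a^L|x-\tilde x|.$$
Choose $L$ so that this coefficient is at most $(1-a)/2$. □

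## 5. PRELIMINARY STABILITY RESULTS

**Definition 5.** (Exponential ISS). System (8) is *exponentially ISS about $\bar x$ with exponent $p$* if there are $C>0$ and $\rho\in(0,1)$ such that
$$|x(k)-\bar x|\le C\rho^k|x(0)-\bar x|^p+C\sum_{j<k}\rho^{k-1-j}|w(j)|^p \tag{9}$$
for all $x(0)\in X_N$, all disturbance sequences in $W$ and all $k\ge0$.

This implies ISS about $\bar x$ in the usual sense, with region of attraction $X_N$ and gain $t\mapsto Ct^p/(1-\rho)$.

Our cost estimates will be uniform in $N$ only away from the boundary of $X_N$. However, the controller must allow for all of $W$, so a run of small disturbances leaves the state well inside $X_N$.

**Lemma 6.** If $\operatorname{im}B\subseteq\operatorname{lin}W$, there are $\lambda\in[\frac12,1)$ and an integer $k_0$, depending only on $(A,B,K,W,r_0,b)$, such that for $k\ge k_0$,
$$w(k-k_0),\dots,w(k-1)\in\tfrac12W\ \Longrightarrow\ x(k)\in\lambda X_N. \tag{10}$$

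**PROOF.** Choose $\tau\in(0,1]$ such that $\tau B(u-\tilde u)\in\frac14W$ whenever $|u|,|\tilde u|\le(1+|K|)b$. Let $x$ and $x+y$ belong to $X_N$, with RHC inputs $u$ and $\tilde u$. By Lemma 1 and convexity,
$$g(x)+\tau Ay+\tau B(\tilde u-u)+W\subseteq X_N.$$
Hence $g(x)+w+\tau Ay+\frac14W\subseteq X_N$ for all $w\in\frac12W$. By induction, after $n$ consecutive such disturbances,
$$x(k)+\tfrac14\sum_{j<n}\tau^jA^jW\subseteq X_N.$$
The set added to $x(k)$ contains $\mathcal R\cap\mathcal B_{tb}$ for some $t>0$, where $\mathcal R:=\sum_{j<n}A^j\operatorname{lin}W$.

Write $x(k)=y+z$ with $y\in\mathcal R$ and $z\perp\mathcal R$. The subspace $\mathcal R$ is $A$-invariant and contains $W$ and $\operatorname{im}B$. It is therefore $\Phi$-invariant, and $|z|\le a^kb$. Take $k_0\ge n$ with $a^{k_0}b\le r_0/2$. Then
$$(1+t)x(k)=(x(k)+ty)+tz\in(1+t/2)X_N,$$
so (10) holds with $\lambda=(1+t/2)/(1+t)$. □

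Without any condition on $W$, (10) holds trivially for $(\lambda,k_0)=(1,0)$.

The following criterion combines an approximate Lyapunov function with a local contraction. The use of runs of small disturbances follows (Lorenzen *et al.*, 2017; Muñoz-Carpintero and Cannon, 2019).

**Proposition 7.** Let (10) hold with $\lambda\in[\frac12,1]$, and let $0<r\le r_0$. Let $J:X_N\to\mathbb R_{\ge0}$ be convex, with $J(0)\le\nu$ and
$$J(x)\le\bar J,\qquad J(g(x))\le J(x)-|c_0^*(x)|^2+\nu\qquad\forall x\in\lambda X_N. \tag{11}$$
There are $\nu_0,\epsilon>0$ and an integer $T$, depending only on $(r,\bar J,k_0,a,r_0,b)$, such that the following hold if $\nu\le\nu_0$.

(i) After any $T$ consecutive disturbances in $\epsilon W$, the state lies in $\mathcal B_r$.

(ii) Suppose also that, for some $\bar x\in\mathcal C\cap\mathcal B_{r/2}$ and $H\ge0$,
$$|g(x)-\bar x|\le\tfrac{1+a}{2}|x-\bar x|+H|x^\perp|^{1/2}\qquad\forall x\in\mathcal B_r. \tag{12}$$
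Then (9) holds, with $p=1$ if $H=0$ and $p=\frac12$ otherwise. Its constants depend only on $H$, $W$ and the parameters listed above.

**PROOF.** (i) Put $U(x):=J(x)+(1-a)|x|^2$. This function is convex, and $0\le U\le\bar U:=\bar J+b^2$ on $\lambda X_N$. Since
$$|g(x)|^2\le a|x|^2+|c_0^*(x)|^2/(1-a),$$
condition (11) gives $U(g(x))\le U(x)-(1-a)^2|x|^2+\nu$ on $\lambda X_N$.

Let $\epsilon\le\frac12$ and, by time invariance, let the run start at time zero. For $k_0\le k<T$, (10) shows that $x(k)$ and $g(x(k))+\frac12W$ lie in $\lambda X_N$. Convexity of $U$ then gives
$$U(x(k+1))\le U(x(k))-(1-a)^2|x(k)|^2+\nu+2\epsilon\bar U.$$
It also gives $U(x)\le\nu+2\bar U|x|/r_0$ for $|x|\le r_0/2$.

Choose $t\in(0,r_0/2]$ with $2\bar Ut/r_0\le(1-a)r^2/2$. Then choose $\nu_0$ and $\epsilon$ with
$$2\nu_0+2\epsilon\bar U\le\tfrac12\min\{(1-a)^2t^2,\ (1-a)r^2\}.$$
Treating $|x(k)|\ge t$ and $|x(k)|<t$ separately, we obtain
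$$U(x(k+1))\le\max\{U(x(k))-\tfrac12(1-a)^2t^2,\ (1-a)r^2\}.$$
For $T:=k_0+\lceil2\bar U/((1-a)t)^2\rceil$, this yields $U(x(T))\le(1-a)r^2$. Hence $|x(T)|\le r$.

(ii) Put $\xi_k:=|x(k)-\bar x|$ and $\zeta_k:=H|x(k)^\perp|^{1/2}$. As $\mathcal C$ is $\Phi$-invariant and contains $\operatorname{im}B$,
$$\zeta_k\le H\Big(a^{k/2}\xi_0^{1/2}+\sum_{j<k}a^{(k-1-j)/2}|w(j)|^{1/2}\Big).$$
Outside $\mathcal B_r$ we have $|g(x)-\bar x|\le2b\le(4b/r)|x-\bar x|$. Together with (12), this gives, for every $k$,
$$\xi_{k+1}\le(4b/r)\xi_k+\zeta_k+|w(k)|. \tag{13}$$

Choose $r_W>0$ with $\mathcal B_{r_W}\cap\operatorname{lin}W\subseteq W$. If $k\ge T$ and $|x(k)|>r$, then by (i) one of the preceding $T$ disturbances has norm at least $\epsilon r_W$. So for every $k\ge T$,
$$\xi_{k+1}\le\tfrac{1+a}{2}\xi_k+\zeta_k+|w(k)|+\frac{2b}{\epsilon r_W}\sum_{j=k-T}^{k-1}|w(j)|. \tag{14}$$
Iterate (13) for the first $T$ steps and (14) thereafter. Since $\sqrt a\le(1+a)/2$, every resulting convolution of geometric sequences is dominated by one with ratio $\rho=(3+a)/4$. This proves (9). When $H>0$, we also use that the bounded quantities $\xi_0$ and $|w(j)|$ are at most constant multiples of their square roots. □

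## 6. STABILITY OF THE CLOSED LOOP

We begin with the terminal conditions of Goulart and Kerrigan.

**A1** (LQR Terminal Conditions) $P=P_\infty$, and (2) holds with $K_f=K$.

**Theorem 8.** (Uniform ISS). If **A1** holds, then for every $N\ge1$ system (8) is exponentially ISS about the origin with exponent $p=1$. There are $T$ and $\epsilon>0$ such that, after any $T$ consecutive disturbances in $\epsilon W$, the input equals $Kx$ forever. If $\operatorname{im}B\subseteq\operatorname{lin}W$, then $C,\rho,T,\epsilon$ can be chosen independently of $N$ and $C_w$.

**PROOF.** Here $S=0$, so by (5) the optimal policy attains
$$J_N(x):=\min_{\mathbf c\in\Pi_N(x)}\|\mathbf c\|^2\le Nb^2.$$
On $X_f$ the policy $\mathbf c=0$ is admissible. Hence $J_N=0$ and $\mu_N(x)=Kx$ there, and the closed loop never leaves $X_f$. By Lemma 1, the decrease condition in (11) holds on $X_N$ with $\nu=0$. The first two claims follow from Proposition 7 with $(\lambda,k_0)=(1,0)$, $r=r_0$, $\bar x=0$ and $H=0$.

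For the last claim, take $(\lambda,k_0)$ from Lemma 6. It suffices to bound $J_N$ on $\lambda X_N$ uniformly. The sets $X_N$ increase with $N$, lie in $\mathcal B_b$ and do not depend on $C_w$. The closure of their union is compact, so there is $N_*$ with
$$X_N\subseteq X_{N_*}+\mathcal B_{(1/\lambda-1)r_0}\subseteq\lambda^{-1}X_{N_*}\qquad\forall N.$$
Appending zeros preserves admissibility, so $J_N\le J_{N_*}\le N_*b^2$ on $\lambda X_N$ for $N\ge N_*$. For $N<N_*$, the bound $J_N\le N_*b^2$ is immediate. □

We now dispense with **A1**. The loads of the LQR started at the origin are
$$\kappa_i:=\max\Big\{\gamma_Z(x,Kx)\ \Big|\ x\in\sum_{j<i}\Phi^jW\Big\}.$$
They are nondecreasing, with a finite limit $\kappa_\infty$. Assumption **A1** forces $\kappa_\infty\le1$. Let $L$ be the integer of Proposition 4, and let $\delta\in(0,1)$ and $\eta\ge0$.

**A2** (Margins) For every $i$, $\sum_{j<i}(A+BK_f)^jW\subseteq(1-\delta)X_f$. In addition, $\kappa_L\le1-\delta$ and $\kappa_\infty\le1+\eta$.

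This assumption does not involve $P$. It holds with $\eta=0$ and some $\delta$ whenever $\kappa_\infty<1$ and the minimal closed robustly invariant set for $K_f$ lies in the interior of $X_f$.

**Theorem 9.** (ISS for Arbitrary Terminal Weights). Let $\operatorname{im}B\subseteq\operatorname{lin}W$ and $P\succeq0$. There are $\eta_0>0$, $N_0$, $C$ and $\rho\in(0,1)$, depending only on $(A,B,Q,R,P,W,C_w,\delta,r_0,b)$, with the following property. If **A2** holds with $\eta\le\eta_0$ and $N\ge N_0$, then $g$ has a fixed point $\bar x_N$ such that:

(i) The bound (9) holds about $\bar x_N$ on all of $X_N$, with $p=1$ if $(A,B)$ is controllable and $p=\frac12$ otherwise.

(ii) $|\bar x_N|^2\le C(\eta+N^{-1}\log N)$. If $\kappa_\infty\le1-\delta$, then $|\bar x_N|\le C\rho^N$. If $Z$, $X_f$ and $W$ are symmetric about the origin, then $\bar x_N=0$.

**PROOF.** Throughout, $C$ denotes a constant that depends only on the listed data and may change from line to line. In particular, it does not depend on $N$, $\eta$ or the parameters $s$ and $h$ below.

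Put $h_1:=\delta/(4\Gamma)$. By (2), $(A+BK_f)X_f\subseteq X_f$ and $\gamma_Z(y,K_fy)\le\gamma_{X_f}(y)$. So by **A2**, all loads of $\mathbf c^f(x)$ are at most $1-\delta+|x|/r_0$.

*Step 1: A reference policy.* Let $s\in(0,1]$ satisfy $s\ge4\eta/\delta$. From the origin, blend $\mathbf c^f(0)$, with weights
$$\theta_i=\max\{s,\,e^{-h_1(N-i)}\},$$
and the LQR policy $\mathbf c=0$. The states of the latter lie in $\mathcal B_b$ because $W\subseteq\mathcal B_{(1-a)b}$. Call the result $\mathbf c^s$.

The terminal load of the LQR has weight $1-\theta_N=0$. By Lemma 2, all loads of $\mathbf c^s$ are therefore at most
$$\theta_i(1-\tfrac34\delta)+(1-\theta_i)(1+\eta)\le1-s\delta/2. \tag{15}$$
Since $\|c_i^s\|^2\le b^2(s^2+e^{-2h_1(N-i)})$,
$$D_h(\mathbf c^s)\le C(s^2/h+e^{-hN})\qquad(0<h\le h_1). \tag{16}$$

By (4), the loads of $\mathbf c^s$ from any $x$ with $|x|\le s\delta r_0/4$ are at most $1-s\delta/4=1-\Gamma sh_1$. Proposition 3 then gives
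$$D_{sh_1}(\mathbf c^*(x))\le C(s+e^{-sh_1N})\qquad(|x|\le s\delta r_0/4). \tag{17}$$

*Step 2: Contraction in controllable directions.* All norms on the affine functions on $W^L$ are equivalent. Hence (17) implies
$$\max_{i<L}\max_{W^N}|c_i^*|\le C(s+e^{-sh_1N})^{1/2}.$$
Compare the optimal policy with the LQR from the origin. By (4), its loads at stages $i<L$ are at most
$$1-\delta+s\delta/4+C(s+e^{-sh_1N})^{1/2}.$$
Fix $s=s_1$, and then $N_1\ge L$, so that this is below one for all $N\ge N_1$. Put $r:=s_1\delta r_0/4$. From now on we assume $\eta\le s_1\delta/4$ and $N\ge N_1$. By Proposition 4, $g$ is $\frac{1+a}2$-Lipschitz on $\mathcal C\cap\mathcal B_r$.

*Step 3: Uncontrollable directions.* For $|x|\le\delta r_0/2$, blend $\mathbf c^f(x)$, with weights $e^{-h_1i}$, and $\mathbf c^*(0)$. By Lemma 2 the result is admissible from $x$. By (5), its cost is at most
$$V_N^*(0)+|x|^2+b^2\sum_{i\ge0}e^{-h_1i}+2|S|b^2\le V_N^*(0)+C.$$
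Convexity now gives $|V_N^*-V_N^*(0)|\le C$ on $\mathcal B_{\delta r_0/2}$. Thus $V_N^*$ is $C$-Lipschitz on the ball of half that radius, which contains $\mathcal B_r$.

For $x,\tilde x\in\mathcal B_r$, the average of the optimal policies is admissible from $(x+\tilde x)/2$. Every term of the cost is convex. Retaining the convexity gap of the term $|u_0|_R^2$ gives
$$\tfrac14|\mu_N(x)-\mu_N(\tilde x)|_R^2\le\tfrac12V_N^*(x)+\tfrac12V_N^*(\tilde x)-V_N^*\big(\tfrac{x+\tilde x}2\big)\le C|x-\tilde x|.$$
In particular,
$$|g(x)-g(x-x^\perp)|\le C|x^\perp|^{1/2}\qquad(x\in\mathcal B_r). \tag{18}$$

*Step 4: An approximate Lyapunov function.* Take $(\lambda,k_0)$ from Lemma 6. Let $s\in(0,1-\lambda]$ satisfy $s\ge4\eta/\delta$, and put $h:=2s^{3/2}h_1\le h_1$. Define the convex function
$$J(x):=\min_{\mathbf c\in\Pi_N(x)}D_h(\mathbf c).$$
By (16), $J(0)\le C(\sqrt s+e^{-hN})$.

Let $x\in\lambda X_N$. From $x$, the policy $\lambda\mathbf c^*(x/\lambda)+(1-\lambda)\mathbf c^f(0)$ has loads at most $1-(1-\lambda)\delta$. Blend it, with weights $\theta_i=e^{-2(1-\lambda)h_1i}$, and $\mathbf c^s$ from the origin. By Lemma 2 and (15), the result $\hat{\mathbf c}$ is a policy from $x$ with loads at most
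$$\theta_i\big(1-(1-\lambda)\delta/2\big)+(1-\theta_i)(1-s\delta/2)\le1-s\delta/2.$$
By (16),
$$J(x)\le D_h(\hat{\mathbf c})\le b^2\sum_i\theta_i+D_h(\mathbf c^s)\le\bar J,$$
where $\bar J$ is independent of $s$, $\eta$ and $N$.

Let $\check{\mathbf c}$ attain $J(x)$. The policy $(1-\sqrt s)\check{\mathbf c}+\sqrt s\,\hat{\mathbf c}$ has loads at most $1-s^{3/2}\delta/2=1-\Gamma h$. Proposition 3 and the convexity of $D_h$ give
$$D_h(\mathbf c^*(x))\le J(x)+\sqrt s\,\bar J+Ce^{-hN}.$$
On the other hand, Lemma 1 gives
$$J(g(x))\le e^h\big(D_h(\mathbf c^*(x))-|c_0^*(x)|^2\big)+b^2e^{-h(N-1)}.$$
Since $e^h-1\le2h\le C\sqrt s$, the hypotheses on $J$ in Proposition 7 hold with
$$\nu=C(\sqrt s+e^{-hN}).$$

*Step 5: Choice of constants.* The numbers $r$, $\bar J$ and $k_0$ are already fixed, and hence so is $\nu_0$ in Proposition 7. Fix a sufficiently small $s\le\min\{s_1,1-\lambda\}$, put $\eta_0:=s\delta/4$, and then take $N_0\ge N_1$ sufficiently large. By Step 4 and (17), this can be done so that
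$$\nu\le\nu_0,\qquad|g(0)|\le|c_0^*(0)|\le(1-a)r/4$$
whenever $\eta\le\eta_0$ and $N\ge N_0$.

By Step 2, $g$ is then a contraction of $\mathcal C\cap\mathcal B_{r/2}$ into itself. Its fixed point satisfies
$$|\bar x_N|\le2|c_0^*(0)|/(1-a). \tag{19}$$
Step 2 and (18) give (12), with $H=0$ if $\mathcal C=\mathbb R^n$. Proposition 7 now proves (i).

*Step 6: Location of the equilibrium.* Apply (17) at $x=0$ with $s=\max\{4\eta/\delta,\ \log N/(h_1N)\}$, which lies in $(0,1]$ after enlarging $N_0$. With (19), this gives the first bound in (ii).

If $\kappa_\infty\le1-\delta$, the construction in Step 1 also works with $s=0$. It gives a policy with loads at most $1-\frac34\delta$ and with $D_{h_1}\le Ce^{-h_1N}$. Proposition 3 yields $|c_0^*(0)|^2\le Ce^{-h_1N}$, and the second bound follows after increasing $\rho$ if necessary.

In the symmetric case, reversing the signs of all constant terms $d_i$ preserves both $\Pi_N(0)$ and the cost. Uniqueness gives $c_0^*(0)=0$, so $\bar x_N=0$ by (19). □

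## 7. EXAMPLES

The examples are written in their natural coordinates. The first shows that no weaker condition on $(B,W)$ alone gives the uniformity in Theorem 8.

**Example 10.** Suppose $\operatorname{im}B\not\subseteq\operatorname{lin}W$. Choose $f\perp W$ and $v$ with $f'Bv=1$. Take $A=0$, so that $K=0$, and let $P=P_\infty$. Let $Z$ be the intersection of a large ball with the half-space
$$f'Bu\ge2f'x-1.$$
Then **A1** holds with $X_f=W+\mathcal B_{1/(2|f|)}$.

For $y_0\in(0,1)$, put $y_{i+1}:=\max\{0,2y_i-1\}$. The inputs $u_i=y_{i+1}v$ show that $y_0Bv\in X_N$ for large $N$. However, every admissible trajectory from this state satisfies $f'x(k)\ge1-2^k(1-y_0)$. Letting $y_0\to1$ rules out any decay bound that is uniform in $N$.

**Example 11.** Consider $x^+=x+u+w$, with $W=[-1,1]$ and $w=\pm1$ equally likely. Take $Q=\frac12$ and $R=P=1$. Then $P_\infty=1$ and $K=-\frac12$. Let $K_f=-1$.

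(a) *Theorem 9 applies where A1 cannot be met.* Take $X_f=[-\frac32,\frac32]$ and $Z=[-z,z]^2$, so that $\kappa_i=(2-2^{1-i})/z$. For $z\in[2-2^{-L},2]$, **A2** holds with $\delta=2^{-L-1}$ and $\eta=2/z-1$, and $r_0,b$ can be chosen independently of $z$. Theorem 9 therefore applies for all $z<2$ sufficiently close to $2$. For such $z$ we have $\kappa_\infty>1$, so no terminal set satisfies **A1**.

(b) *The equilibrium can be displaced.* Take $X_f=[-\frac32,10]$, $Z=[-10,10]^2$ and $N\ge3$. At $x=0$, retain only the constraint $x_N\ge-\frac32$. With $\beta_i:=2^{i+1-N}$, we have $x_N=\sum_i\beta_i(c_i+w_i)$. The minimum-norm policy thus has the form $c_i=\beta_i(t-\sum_{j<i}t_jw_j)$, and the constraint reads
$$t\sum_i\beta_i^2\ \ge\ \sum_j\Big|\beta_j-t_j\sum_{i>j}\beta_i^2\Big|-\tfrac32 .$$
Minimality gives $0\le t_j\le\beta_j$ for $j\le N-2$, and $t\le\frac12$. The number $t$ is a positive multiple of the Lagrange multiplier, which is positive because $\mathbf c=0$ is infeasible.

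This policy has $|c_i|\le\frac32$, $|x_i|\le5$ and $|u_i|\le4$, so it also solves the full problem. Hence $\mu_N(0)=\beta_0t>0$, and the origin is not an equilibrium.

The last example shows that some condition on the LQR is needed, even for symmetric constraints and arbitrarily long horizons.

**Example 12.** Using superscripts for components, consider the system with inputs $(u,v)$ given by
$$x^+=(x^2,\ u+w^1,\ x^4,\ w^2),\qquad|w^1|\le10^{-3},\quad|w^2|\le1 .$$
The two disturbances are independent, and each takes its two extreme values with probability $\frac12$. Let $Q=I$, $R=\operatorname{diag}(1,3)$ and $P=P_\infty=\operatorname{diag}(1,2,1,2)$. Then $K=0$, and the controller minimizes $\sum_i\mathbb E(|u_i|^2+|v_i|^2)$.

Put $y:=4x^1+x^2$ and $z:=x^3+x^4$. Let $Z$ be the part of $[-10,10]^6$ on which
$$|v-z|\le1,\qquad|v-z/2-y|\le\tfrac14, \tag{20}$$
and let $X_f:=[-0.005,0.005]^2\times[-1.1,1.1]^2$. The law $u=0$, $v=0.6z$ satisfies (2), and it satisfies the first condition of **A2** with $\delta=1/11$. Also $\operatorname{im}B\subseteq\operatorname{lin}W$. Only the conditions on the LQR fail, since $\kappa_1\ge2$.

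Let $N\ge2$ and $x=(x^1,x^2,0,0)$, with $|x^1|,|x^2|\le10^{-3}$. For $2\le i<N$ we have $z_i=w_{i-2}^2+w_{i-1}^2$. The first constraint in (20) forces the coefficients of these two disturbances in $v_i$ to sum to at least one. Hence $\mathbb E|v_i|^2\ge\frac12$.

At stage one, write $v_1=m_0+10^3m_1w_0^1+m_2w_0^2$ and $t:=4x^2+u_0$. Then $\mathbb E|v_1|^2=|m|^2$, and the second constraint in (20) becomes
$$|m_0-t|+|m_1-10^{-3}|+|m_2-\tfrac12|\le\tfrac14 .$$
For $|t|\le\frac14$, the shortest such vector is $m=(t,10^{-3},\frac14)$. The least value of $|u_0|^2+\mathbb E|v_1|^2$ is thus a convex function of $u_0$ that equals $|u_0|^2+|4x^2+u_0|^2$ plus a constant near $u_0=-2x^2$. That point is its minimizer.

All these lower bounds are attained by the admissible policy
$$u_0=-2x^2,\quad u_i=0\ \ (i\ge1),\qquad v_0=0,\quad v_1=z_1/4+y_1,\quad v_i=z_i/2\ \ (i\ge2),$$
which is therefore optimal. At such states the undisturbed closed loop satisfies $x^2(k+1)=-2x^2(k)$. So for *every* $N\ge2$ the origin is an unstable equilibrium, and the system is not ISS about any point.

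The conclusion is unchanged if $P$ is the cost matrix of the terminal law. That matrix differs from $P_\infty$ only in the uncontrollable $(x^3,x^4)$ block.

## 8. CONCLUSIONS

When the disturbances span the input directions, expected value RHC with LQR terminal conditions satisfies a single exponential ISS bound with linear gain for all horizons. For long horizons, those terminal conditions can be replaced by the margin conditions **A2** with a sufficiently small violation $\eta$. The terminal weight is then any positive semidefinite matrix, and stability holds about an equilibrium near the origin.

An invariant terminal set is still used for recursive feasibility, and we have not optimized $N_0$ or $\eta_0$. We do not characterize the stable problems that lie between Theorem 9 and Example 12.
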